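# Can Muon's Preconditioner and the Hessian Both Be Diagonal? A Tight Trade-off at Initialization

Claude

*Autonomous unpublished manuscript*

## Abstract

Deng et al. (2026b) prove in four models that the expected gradient Gram matrix $\mathbb E[GG^\top]$ becomes diagonally dominant at a Gaussian initialization. They infer that Muon's preconditioner shares the row-block structure of the Hessian, and that orthogonalization reduces to row normalization. We determine how far this extends to the realized matrix $GG^\top$, for arbitrary architectures and data, provided that the neurons of the layer are interchangeable.

On a square layer, the two diagonal structures exclude each other. Let $\eta$ be the squared size of the off-diagonal Hessian blocks relative to the gradient. The smallest possible mean squared distance between the row-normalized gradient and an orthogonal matrix is $e^{-\Theta(\eta)}$, for $\eta$ between a constant and a multiple of the logarithm of the width. We prove both the lower bound and a matching construction. When $\eta\to0$, the optimal limiting value is exactly $2-16/(3\pi)\approx0.302$. When $\eta$ is bounded, $GG^\top$ cannot even lie within a constant factor of a diagonal matrix with high probability.

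## 1 Introduction

Muon (Jordan et al., 2024) moves a weight $W\in\mathbb R^{m\times n}$ along the polar factor of its momentum,
$$
\operatorname{polar}(V_t)=(V_tV_t^\top)^{-1/2}V_t,\qquad V_t=\beta V_{t-1}+(1-\beta)G_t,\qquad V_0=G_0 .
$$
If $V_tV_t^\top$ is diagonal, this step only normalizes the rows of $V_t$, which is much cheaper. Deng et al. (2026a) propose that replacement, motivated by the block structure of neural-network Hessians. Deng et al. (2026b) support it by computing $\mathbb E[GG^\top]$ for matrix factorization, deep linear networks, two-layer ReLU networks and linear attention. Their Appendix F concludes that the two updates coincide as the hidden dimensions grow.

**Expected structure versus realized structure.** Muon acts on a single draw of $G$. For the loss $\frac12\|W\|_F^2$, both the Hessian and $\mathbb E[GG^\top]$ are multiples of the identity, yet a square Gaussian matrix is far from having orthogonal rows. One example does not settle the matter, because depth, a nonlinearity or suitable data might make the rows more orthogonal than independent vectors.

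> **Question.** How close to diagonal can any network make the realized $GG^\top$, and what does this require of its Hessian?

**We show that a nearly diagonal $GG^\top$ on a square layer forces large off-diagonal Hessian blocks.** Our contributions are as follows.

1. **A tight trade-off for all architectures.** Bringing the normalized rows within mean squared distance $\varepsilon$ of orthonormality requires off-diagonal Hessian mass of order $\log(1/\varepsilon)$, down to $\varepsilon\approx1/m$. An explicit loss attains this order. Both bounds extend to rectangular layers and to approximation within a constant factor (Theorems 1 and 2).
2. **The exact limit for block-diagonal Hessians.** No such network asymptotically improves on independent Gaussian rows (Theorem 3).
3. **Consequences for the four models.** We bound the off-diagonal mass for their linear hidden layers and their ReLU hidden layer. We also show that, for each of their square weights, $GG^\top$ is asymptotically at relative root-mean-square distance at least $0.32$ from every positive multiple of the identity (Theorem 4).

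## 2 Related Work

**Orthogonalization and row normalization.** The closest work is Deng et al. (2026a,b), which compares a diagonal entry of the Gram matrix with a typical off-diagonal entry. Our results are consistent with their measurements and their formulas for $\mathbb E[GG^\top]$. They limit what can be inferred about the update. Zhang and Lin (2026) prove a worst-case iteration lower bound for row normalization applied after orthogonalization. Ma et al. (2026) separate Muon from sign descent on two problems, and Davis and Drusvyatskiy (2025) compare spectral and Euclidean steps. None of these works bounds how orthogonal a network's gradient can be.

**Block structure of the Hessian.** Collobert (2004) and Zhang et al. (2024) observe nearly block-diagonal Hessians. Dong et al. (2025) prove for shallow networks that an individual off-diagonal block is small compared with a diagonal one. Our parameter sums over all off-diagonal blocks, as an approximation of the whole matrix requires.

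**Symmetric assignment and random matrices.** If the rows are restricted to be coordinate vectors, making them orthogonal means assigning items to distinct slots. Berger et al. (2022) study assignments that depend only on the set of items, and Kuszmaul (2023) proves a nearly logarithmic lower bound on their sensitivity. This is the closest precedent we know for Proposition 1, which allows arbitrary real vectors and approximate orthogonality. Summing a cost over dyadic scales is a familiar device in such bounds (Pătraşcu and Demaine, 2006).

Theorem 3 uses expected characteristic polynomials, as in Marcus et al. (2015). The constant $8/(3\pi)$ appears for rotation-invariant ensembles in Montanaro (2007) and Bandeira et al. (2016). Mourtada (2022) proves a related extremal property of Gaussian rows in least squares.

## 3 Preliminaries

We write $|\cdot|$ for the Euclidean norm, and $\|\cdot\|$, $\|\cdot\|_F$, $\|\cdot\|_*$ for the operator, Frobenius and nuclear norms. We set $(m)_j=m(m-1)\cdots(m-j+1)$. The constants $c,C>0$ and those in $\Theta(\cdot)$ are universal.

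### 3.1 Setup

**Neurons and Hessian blocks.** Let $W\in\mathbb R^{m\times n}$ with $2\le m\le n$. The parameter vector $\theta_a$ of neuron $a$ contains the row $w_a$ and everything that is relabeled with it, such as its bias and outgoing weights. For a query weight, it contains the matching row of the key weight. All other weights, the data and the targets are arbitrary and fixed. If they are random and independent of the neurons, our results apply conditionally on them.

Let $G=\partial\mathcal L/\partial W$ have rows $g_a$, and let $H_{ab}=\partial g_a/\partial\theta_b$. The *off-diagonal Hessian mass* is
$$
\eta=\frac1m\sum_{a}\sum_{b\ne a}\mathbb E\,\frac{\|H_{ab}\|_F^2}{|g_a|^2}.
$$
It does not depend on the scale of the loss, and it vanishes when the Hessian is block diagonal in the neurons.

**Distance from a diagonal Gram matrix.** Let $\widehat G$ have rows $g_a/|g_a|$ and singular values $s_1,\dots,s_m$. For $\tau\in(0,1]$ define
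$$
\Delta=\frac1m\sum_i(1-s_i)^2,\qquad \Delta_\tau=\frac1m\sum_i\Big(1-\frac{s_i}{\tau}\Big)_+^2 .
$$
Then $\Delta_1\le\Delta\le2$, and $\Delta=0$ exactly when $GG^\top$ is diagonal. The quantity $m\Delta$ is the squared Frobenius distance from $\widehat G$ to the set $\mathcal O=\{Q\in\mathbb R^{m\times n}:QQ^\top=I\}$.

Row normalization can approach Muon only if $\Delta\to0$. Indeed, put $\delta=\|\widehat G-\operatorname{polar}(G)\|_F^2/m$. If $G$ has full row rank, then $\Delta\le\delta$. If $G$ has rank $r$ and the polar factor comes from its compact SVD, Mirsky's inequality gives $m\Delta\le m\delta+m-r$. Comparing Frobenius norms gives $\sqrt m-\sqrt r\le\sqrt{m\delta}$. Hence $\Delta\le\delta+2\sqrt\delta$ in all cases.

The quantity $\Delta_\tau$ tests a weaker property. Suppose that
$$
\tau^2D\preceq GG^\top\preceq D\quad\text{for some diagonal matrix }D. \tag{1}
$$
Then $GG^\top\succeq\tau^2\operatorname{diag}(GG^\top)$, so $\Delta_\tau=0$. Here $D$ may depend on $G$.

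### 3.2 Assumptions

**Assumption 1 (Interchangeable neurons).** The vectors $\theta_1,\dots,\theta_m$ are independent standard Gaussians, and permuting them leaves $\mathcal L$ unchanged.

**Assumption 2 (Regularity).** Each $g_a$ is almost surely nonzero and, for fixed $\theta_a$, is locally Lipschitz in the other neurons.

Other layerwise variances, including fan-in scaling, reduce to Assumption 1 by measuring each parameter in units of its standard deviation.

## 4 Main Results

We state the four theorems here and prove them in Appendices A–D.

### 4.1 A lower bound for every network

**Theorem 1.** *Under Assumptions 1 and 2, for every $\tau\in(0,1]$,*
$$
\mathbb E\Delta_\tau\ \ge\ 2^{-400(1+\eta)/\tau^2}-\frac{n-m+1}{m}.
$$
*The bound for $\tau=1$ also holds for $\mathbb E\Delta$.*

Suppose that $m\to\infty$, $m/n\to1$ and $\eta$ stays bounded. Then row normalization does not converge to Muon's update, even in probability. Moreover, since $\Delta_\tau\le1$, the probability of (1) stays bounded away from one for every fixed $\tau$. No choice of depth, activation, data or target changes this.

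The proof also applies to nonsmooth networks, to any i.i.d. initialization and to the momentum at later steps, with a resampling sensitivity in place of $\eta$ (Remark 1).

### 4.2 A matching construction

**Theorem 2.** *Let $m\ge16$ and $1/m\le\varepsilon\le1$. Take $\theta_a=w_a$, and set*
$$
\mathcal L_\varepsilon(W)=\operatorname{tr}\big[(WW^\top+\varepsilon^2mI)^{1/2}\big],\qquad \Lambda=1+\log\frac{n}{n-m+\varepsilon m}.
$$
*The following losses satisfy Assumptions 1 and 2.*

*(a) The loss $\mathcal L_\varepsilon$ has $\mathbb E\Delta\le88\varepsilon$ and $\eta\le C\Lambda$.*

*(b) For $\tau\le1/4$, the loss $\|W\|_F^2/(2\sqrt n)+4\tau\mathcal L_\varepsilon$ has $\mathbb E\Delta_\tau\le23\varepsilon$ and $\eta\le C\tau^2\Lambda$.*

Together, Theorems 1 and 2 determine the trade-off in all its parameters. For $88/m\le\varepsilon\le1$ and $0<\tau\le1$,
$$
\inf\{1+\eta:\ \mathbb E\Delta_\tau\le\varepsilon\}=\Theta\Big(1+\tau^2\log\frac{n}{n-m+\varepsilon m}\Big), \tag{2}
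$$
where the infimum runs over all losses satisfying the assumptions. For $\tau=1$, the same holds with $\Delta$ in place of $\Delta_1$.

### 4.3 Block-diagonal Hessians

Let $x_1,\dots,x_m>0$ be the zeros of the rescaled Laguerre polynomial $x\mapsto L_m^{(n-m)}(nx)$, and put $\mu_{m,n}=\frac1m\sum_i\sqrt{x_i}$. Let $\mu(y)$ be the mean of $\sqrt x$ under the Marchenko–Pastur law with ratio $y$ and mean one. Thus $\mu(y)<1$ for $y>0$, and $\mu(1)=8/(3\pi)$.

**Theorem 3.** *Under Assumptions 1 and 2,*
$$
\mathbb E\Delta\ge2-2\mu_{m,n}-2\sqrt\eta .
$$
*If $m\to\infty$, $m/n\to y\in(0,1]$ and $\eta\to0$, then $\liminf\mathbb E\Delta\ge2-2\mu(y)$. The loss $\frac12\|W\|_F^2$ attains this limit.*

A block-diagonal Hessian is the motivation for row normalization. Theorem 3 shows that, in its exact form, it separates row normalization from Muon at every fixed aspect ratio.

### 4.4 The canonical models

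Deng et al. (2026b) obtain an exactly diagonal expectation for the hidden layers of deep linear networks and for the query, key and value weights. Conditionally on the remaining weights and the data, each of these losses has the form
$$
\mathcal L=\tfrac12\|AU^\top WB-Y\|_F^2,\qquad \theta_a=(w_a,u_a), \tag{3}
$$
where $u_a$ is row $a$ of $U$.

**Theorem 4.** *Let the neurons be independent standard Gaussians.*

*(a) In (3), suppose that $A\neq0$, $m\ge10$, and $\Sigma=BB^\top$ satisfies $\|\Sigma\|_F^2\ge8\|\Sigma\|^2>0$. Then $\eta\le8$ for every $Y$.*

*(b) Let $\mathcal L=\frac12\mathbb E_{x\sim\mathcal N(0,I)}|U^\top\sigma(Wx)-\Phi x|^2$, where $\sigma$ is the ReLU, and let $m\ge576$. Then $\eta\le C$ for every $\Phi$ and every output dimension.*

*(c) Let $m\ge4$ and $\mathcal L=\sum_a\ell_1(\theta_a)+\sum_{a<b}\ell_2(\theta_a,\theta_b)$, with $\ell_2$ symmetric. For every $\rho>0$ and every integer $M>n$,*
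$$
\mathbb E\|GG^\top-\rho I\|_F^2\ \ge\ \rho^2(M-n)\frac{(m)_4}{(M)_4}.
$$
*For $m=n$ and $M=\lceil4m/3\rceil$, the right side is $\big(\frac{27}{256}+o(1)\big)\|\rho I\|_F^2$.*

Parts (a) and (b) place these layers in the bounded-$\eta$ regime of Theorem 1. Part (c) covers (3) and every two-layer network with squared loss, for any activation, data and target. For square $G$ we have $\|GG^\top-\rho I\|_F=\|G^\top G-\rho I\|_F$. Treating columns as neurons therefore extends (c) to matrix factorization and to the output weights of the other three models.

### 4.5 Summary and proof sketch

| Class of losses | Quantity | Best possible value | Theorems |
|---|---|---|---|
| $\eta\to0$ | $\mathbb E\Delta$ | $2-16/(3\pi)+o(1)$ | 3 |
| $C\le\eta\le c\log m$ | $\mathbb E\Delta$ | $e^{-\Theta(\eta)}$ | 1, 2 |
| $C\le\eta\le c\tau^2\log m$ | $\mathbb E\Delta_\tau$ | $e^{-\Theta(\eta/\tau^2)}$ | 1, 2 |
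| Pairwise interactions | Relative mean squared distance of $GG^\top$ from $\rho I$ | At least $27/256-o(1)$ | 4 |

*Table 1: Limits on diagonal structure for a large square layer.*

The proof of Theorem 1 rests on extrapolation. Suppose that a symmetric rule gives $m$ neurons orthonormal rows in $\mathbb R^m$, and select two groups of $k$ neurons. If the groups acted additively on the rows, symmetry would prescribe how to add a third group. The Gram matrix of the resulting $m+k$ vectors would be the identity plus a positive semidefinite matrix, which is impossible in $\mathbb R^m$.

Quantitatively, the interaction between the two groups must have squared size at least $k/48$. A bound of this order survives an error $\varepsilon$ whenever $k\gg\varepsilon m$. Each of the roughly $\log(1/\varepsilon)$ dyadic values of $k$ then contributes a constant to the sensitivity of the rows. The Gaussian Poincaré inequality bounds that sensitivity by the Hessian.

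## 5 Conclusion and Limitations

**Conclusion.** On square layers with bounded off-diagonal Hessian mass, diagonality of $\mathbb E[GG^\top]$ cannot be strengthened to a high-probability diagonal approximation of $GG^\top$, even within a constant factor. Interchangeable neurons must interact to obtain orthogonal gradients, and (2) gives the order of the interaction required.

**Limitations.** The constant $400$ is not optimized, so Theorem 1 is an asymptotic obstruction. Theorems 3 and 4(c) give the numerically useful bounds. The losses in Theorem 2 are constructed for the purpose and are not standard architectures. We bound $\eta$ for standard models only in Theorem 4, and only at initialization.

Our results leave room for entrywise dominance and for an accurate approximation when $m\ll n$. They do not say which optimizer trains better, and we report no experiments.

## A The Lower Bound

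### A.1 Setup and standing assumption

In this appendix, $\theta_1,\dots,\theta_m$ are i.i.d. with an arbitrary law unless stated otherwise, and $d=n-m$. A matrix $X(\theta)\in\mathbb R^{m\times n}$ is *equivariant* if permuting the neurons permutes its rows $X_a$ in the same way. The gradient of a permutation-invariant loss is equivariant.

Let $\mathbb E_I$ average over the neurons in a set $I$, and let $\mathbb E_b=\mathbb E_{\{b\}}$. The influence of the other neurons on a row is
$$
\operatorname{Inf}(X)=\frac1m\sum_a\sum_{b\ne a}\mathbb E|X_a-\mathbb E_bX_a|^2 .
$$

For $1\le k\le m/2$, partition $[m]$ into sets $I,J,K$ with $|I|=|J|=k$. Define
$$
(Z_kX)_a=\begin{cases}(1-\mathbb E_I)(1-\mathbb E_J)X_a,&a\in K,\\ (1-\mathbb E_J)X_a,&a\in I,\\ (1-\mathbb E_I)X_a,&a\in J.\end{cases}
$$
The operator $Z_k$ is an orthogonal projection in $L^2$. It extracts the interaction between $I$ and $J$.

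### A.2 Main result in general form

**Proposition 1.** *Let $X$ be equivariant and square integrable, and let $\varepsilon=\frac1m\mathbb E\min_{Q\in\mathcal O}\|X-Q\|_F^2$. Then*
$$
\varepsilon+\frac{d+1}{m}\ge2^{-14-384\operatorname{Inf}(X)}.
$$

### A.3 Preliminary lemmas

**Lemma 1 (Extrapolation).** *If $Q$ is equivariant and takes values in $\mathcal O$, then $\mathbb E\|Z_kQ\|_F^2\ge(k-d)/48$.*

**Proof.** Condition on the neurons in $K$ throughout. Let $x$ and $y$ be the tuples of neurons in $I$ and $J$. By equivariance, the row blocks of $Q$ indexed by $K,I,J$ have the form $R(x,y)$, $F(x,y)$, $F(y,x)$, where $R(x,y)=R(y,x)$. Put
$$
R_0=\mathbb ER,\qquad R_1(x)=\mathbb E_yR(x,y)-R_0,\qquad \bar F(x)=\mathbb E_yF(x,y),\qquad S=\mathbb E[R_1R_1^\top]\succeq0 .
$$
For independent tuples $x_1=x$, $x_2=y$, $x_3$, and for $r\in\{2,3\}$, define
$$
A_r=\begin{pmatrix}R_0+\sum_{i\le r}R_1(x_i)\\ \bar F(x_1)\\ \vdots\\ \bar F(x_r)\end{pmatrix},\qquad
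\Gamma_r=A_rA_r^\top-\mathrm{Id}-(r-2)\begin{pmatrix}S&0\\0&0\end{pmatrix}.
$$

*Step 1: two groups.* By definition, $A_2=Q-Z_kQ$. If $P_T$ denotes the projection onto the rows in $T$, we also have
$$
A_2=P_{K\cup I}\mathbb E_JQ+P_{K\cup J}\mathbb E_IQ-P_K\mathbb E_I\mathbb E_JQ,
$$
so $\|A_2\|\le3$. Since $\Gamma_2=(A_2-Q)A_2^\top+Q(A_2-Q)^\top$, it follows that $\|\Gamma_2\|_F\le4\|Z_kQ\|_F$.

*Step 2: adding a group.* Abbreviate $Y_i=R_1(x_i)$ and $F_i=\bar F(x_i)$. The blocks of the symmetric matrix $\Gamma_r$ are
$$
\begin{aligned}
(K,K):\quad&(R_0R_0^\top+2S-\mathrm{Id})+\sum_i(R_0Y_i^\top+Y_iR_0^\top+Y_iY_i^\top-S)+\sum_{i<j}(Y_iY_j^\top+Y_jY_i^\top),\\
(i,K):\quad&F_i(R_0+Y_i)^\top+\sum_{j\ne i}F_iY_j^\top,\\
(i,j):\quad&F_iF_j^\top-\mathbf 1_{i=j}\,\mathrm{Id}.
\end{aligned}
$$
Within each block the displayed summands are orthogonal in $L^2$, because the tuples are independent, $\mathbb EY_i=0$ and $\mathbb EY_iY_i^\top=S$. Their laws do not depend on $r$. Therefore
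$$
\mathbb E\|\Gamma_r\|_F^2=\alpha_0+r\alpha_1+\binom r2\alpha_2
$$
with nonnegative coefficients independent of $r$. In particular, $\mathbb E\|\Gamma_3\|_F^2\le3\,\mathbb E\|\Gamma_2\|_F^2$.

*Step 3: counting dimensions.* The matrix $A_3$ has $m+k$ rows and $n$ columns, so $\ker A_3^\top$ has dimension at least $k-d$. Since $S\succeq0$, every unit vector $v$ in this kernel has $v^\top\Gamma_3v\le-1$. Hence $\|\Gamma_3\|_F^2\ge k-d$.

The three steps give $k-d\le48\,\mathbb E\|Z_kQ\|_F^2$. Averaging over the neurons in $K$ completes the proof. ∎

**Lemma 2 (Summing over scales).** *For equivariant, square-integrable $X$,*
$$
\sum_{k\in\{1,2,4,\dots\},\ k\le m/2}\frac{\mathbb E\|Z_kX\|_F^2}{k}\le6\operatorname{Inf}(X).
$$

**Proof.** Use the orthogonal decomposition of Efron and Stein (1981),
$$
X_a=\sum_{T\subseteq[m]\setminus\{a\}}X_{a,T},\qquad X_{a,T}=\prod_{b\in T}(1-\mathbb E_b)\prod_{b\notin T\cup\{a\}}\mathbb E_b\;X_a .
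$$
By equivariance, $\mathbb E|X_{a,T}|^2$ depends only on $|T|$. With $v_j=\sum_{|T|=j}\mathbb E|X_{a,T}|^2$, we have
$$
\operatorname{Inf}(X)=\sum_{j\ge1}jv_j. \tag{4}
$$

For $a\in K$, the operator $Z_k$ retains the sets $T$ that meet both $I$ and $J$. By a union bound, these form a fraction at most $k^2j(j-1)/((m-1)(m-2))$ of the sets of size $j$. For $a\in I\cup J$, it retains the sets that meet the other group, a fraction at most $kj/(m-1)$.

Since $|K|\le m-2$, the sum of these fractions over all rows is at most $k^2j(j+1)/(m-1)\le4k^2j^2/m$. It is also at most $m$. Thus
$$
\frac{\mathbb E\|Z_kX\|_F^2}{k}\le\sum_{j\ge1}2jv_j\min\Big\{\frac{2jk}m,\frac m{2jk}\Big\}.
$$
Along a geometric progression of ratio two, the sum of $\min\{t,1/t\}$ is at most $\max_{1/2\le t\le1}(2t+1/t)=3$. Now apply (4). ∎

**Lemma 3.** *Under Assumptions 1 and 2, $\operatorname{Inf}(\widehat G)\le\eta$.*

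**Proof.** The Gaussian Poincaré inequality states that $\mathbb E|f-\mathbb Ef|^2\le\mathbb E\|\nabla f\|_F^2$ for bounded, locally Lipschitz $f$. Apply it in $\theta_b$, for $b\ne a$, to $g_a/\sqrt{|g_a|^2+\zeta}$. The Jacobian of this function has Frobenius norm at most $\|H_{ab}\|_F/|g_a|$. Let $\zeta\downarrow0$ and sum over $a$ and $b$. ∎

### A.4 Proofs

**Proof of Proposition 1.** We first choose a nearest point $Q\in\mathcal O$ to $X$ equivariantly. Append an independent uniform label to each neuron, which changes neither $\varepsilon$ nor $\operatorname{Inf}(X)$. Choose a nearest point measurably when the labels are increasing, and extend the choice by permutation.

Put $k_0=2^{12}(d+\varepsilon m+1)$, and let $k_0\le k\le m/2$. Then $(k-d)/48\ge k/49$ and $\varepsilon m\le k/64^2$. Since $Z_k$ is a contraction, Lemma 1 gives
$$
(\mathbb E\|Z_kX\|_F^2)^{1/2}\ge(\mathbb E\|Z_kQ\|_F^2)^{1/2}-\sqrt{\varepsilon m}\ge\frac{\sqrt k}7-\frac{\sqrt k}{64}\ge\frac{\sqrt k}8 .
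$$
There are at least $\log_2(m/k_0)-2$ powers of two in this range, and each contributes at least $1/64$ to the sum in Lemma 2. Hence
$$
\log_2\frac m{d+\varepsilon m+1}-14\le384\operatorname{Inf}(X).\qquad∎
$$

**Proof of Theorem 1.** Let $X$ be obtained by clipping the singular values of $\widehat G/\tau$ at one. It is equivariant, and its squared distance from $\mathcal O$ is $m\Delta_\tau$.

Clipping is the Frobenius projection onto the operator-norm unit ball, so it is $1$-Lipschitz. Also, $\mathbb E\|X-\mathbb E_bX\|_F^2$ is half the expected squared change of $X$ when $\theta_b$ is resampled. Therefore
$$
\operatorname{Inf}(X)\le\frac1m\sum_b\mathbb E\|X-\mathbb E_bX\|_F^2\le\frac1{m\tau^2}\sum_b\mathbb E\|\widehat G-\mathbb E_b\widehat G\|_F^2\le\frac{1+\operatorname{Inf}(\widehat G)}{\tau^2}.
$$
The last step uses $\mathbb E|\widehat G_b-\mathbb E_b\widehat G_b|^2\le1$. Apply Proposition 1 and Lemma 3. ∎

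### A.5 Discussion

**Remark 1 (Beyond Gaussian initialization).** Gaussianity and smoothness enter the lower bounds of Theorems 1 and 3 only through Lemma 3. Both bounds therefore hold for any equivariant matrix with nonzero rows, under any i.i.d. law, with $\operatorname{Inf}(\widehat G)$ in place of $\eta$. This includes the momentum $V_t$, viewed as a function of the initial neurons, for every optimizer that commutes with relabeling. Proposition 1 also shows that Muon's exact update has influence at least $(\log_2m-14)/384$ whenever $V_t$ is square and almost surely invertible.

**Remark 2 (Role of the hypotheses).** For orthogonal $O$, the loss $\langle O,W\rangle$ has $\Delta=0$ and no curvature in $W$. Taking $O$ fixed shows that permutation symmetry is needed. Taking $O$ to be a Haar-initialized outgoing weight shows that independence is needed. Taking $O$ to be the polar factor of a Gaussian outgoing weight shows that $H_{ab}$ must include the derivatives in the outgoing weights.

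## B The Matching Construction

### B.1 Setup

Let $d=n-m$ and $\lambda=\varepsilon^2m$. Let $t_1\le\dots\le t_m$ be the singular values of $W$, and put $\kappa_i=(t_i^2+\lambda)^{1/2}$ and $\varphi(t)=t/\sqrt{t^2+\lambda}$. The gradient of $\mathcal L_\varepsilon$ is
$$
G=(WW^\top+\lambda I)^{-1/2}W.
$$
It has the singular vectors of $W$ and the singular values $\varphi(t_i)$. Both losses in Theorem 2 are smooth and invariant under row permutations, and their gradients almost surely have full row rank.

### B.2 Preliminary lemmas

**Lemma 4.** *For $i\ge14$, $\|t_i^{-2}\|_{L^2}\le8m/(i(d+i))$. If $d\ge7$, then $\|d\sum_it_i^{-2}\|_{L^2}\le2m$.*

**Proof.** Delete $\ell$ rows of $W$ to obtain $W'$. A diagonal entry of $(W'W'^\top)^{-1}$ is the inverse squared distance from one row to the span of the others, so it has law $1/\chi^2_{d+\ell+1}$. For $\nu>4$ we have $\|1/\chi_\nu^2\|_{L^2}\le1/(\nu-4)$. Thus
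$$
\|\operatorname{tr}(W'W'^\top)^{-1}\|_{L^2}\le\frac m{d+\ell-3}\qquad(d+\ell>3).
$$
Taking $\ell=0$ proves the second claim. For the first, take $\ell=\lfloor i/2\rfloor$. Cauchy interlacing gives $(i-\ell)t_i^{-2}\le\operatorname{tr}(W'W'^\top)^{-1}$. Finally, $i-\ell\ge i/2$ and $d+\ell-3\ge(d+i)/4$. ∎

**Lemma 5.** *For $\mathcal L_\varepsilon$ and every $a$, $\big\|\sum_b\|H_{ab}\|_F^2\big\|_{L^2}\le C\Lambda$.*

**Proof.** We have $G(OWO')=OG(W)O'$ for orthogonal $O,O'$. Differentiate at $W=[\operatorname{diag}(t)\ \ 0]$, along diagonal directions and along rotations. Writing $E_{ij}$ for the matrix units, we obtain the following eigenvalues of the full Hessian $H$:

- $\varphi'(t_j)$ on $E_{jj}$;
- $\dfrac{\varphi(t_j)\mp\varphi(t_i)}{t_j\mp t_i}$ on $E_{ij}\pm E_{ji}$, for $i<j\le m$;
- $\varphi(t_j)/t_j$ on $E_{j\ell}$, for $\ell>m$.

The function $\varphi$ is increasing and concave, with $\varphi(0)=0$. The derivatives and difference quotients therefore lie in $[0,1/\kappa_j]$, and the quotients of sums lie in $[0,2/\kappa_j]$. Hence
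$$
\|H\|_F^2\le\sum_j(5j+d)\kappa_j^{-2}.
$$
Use $\kappa_j^2\ge\lambda$ for $j\le14\varepsilon m$, and Lemma 4 for larger $j$. This gives
$$
\Big\|\sum_jj\kappa_j^{-2}\Big\|_{L^2}\le196m+\sum_{14\varepsilon m<j\le m}\frac{8m}{d+j}\le Cm\Lambda .
$$
The term $d\sum_j\kappa_j^{-2}$ is at most six times this sum if $d\le6$, and is controlled by Lemma 4 otherwise. So $\|H\|_F^2$ has $L^2$ norm at most $Cm\Lambda$.

To pass to one row, put $N(W)=\sum_{b,j}(\partial G/\partial W_{bj})(\partial G/\partial W_{bj})^\top\succeq0$. Then $N_{aa}=\sum_b\|H_{ab}\|_F^2$, $\operatorname{tr}N=\|H\|_F^2$ and $N(OW)=ON(W)O^\top$. Thus $N_{aa}$ has the law of $o^\top No$ for an independent uniform unit vector $o$. Since $\|o_1^2\|_{L^2}\le\sqrt3/m$, Minkowski's inequality in an eigenbasis of $N$ gives $\|N_{aa}\|_{L^2}\le\sqrt3\,\|\operatorname{tr}N\|_{L^2}/m$. ∎

### B.3 Proofs

**Proof of Theorem 2.** (a) Since $(1-\varphi(t_i))^2\le1-\varphi(t_i)^2=\lambda/\kappa_i^2$, Lemma 4 gives
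$$
\mathbb E\|G-\operatorname{polar}(W)\|_F^2=\mathbb E\sum_i(1-\varphi(t_i))^2\le14\varepsilon m+\lambda\sum_{i>14\varepsilon m}\frac{8m}{i^2}\le22\varepsilon m. \tag{5}
$$
Among matrices with unit rows, $\widehat G$ is closest to $G$. Therefore $\|\widehat G-\operatorname{polar}(W)\|_F\le2\|G-\operatorname{polar}(W)\|_F$, and $\mathbb E\Delta\le88\varepsilon$.

Next, $GG^\top\succeq WW^\top/(\|W\|^2+\lambda)$, so $|g_a|^{-2}\le(\|W\|^2+\lambda)/|w_a|^2$. The standard bound $\Pr(\|W\|>2\sqrt n+t)\le e^{-t^2/2}$ shows that the numerator has $L^4$ norm at most $Cn$. Also $\|1/\chi_n^2\|_{L^4}\le1/(n-8)$. Thus $|g_a|^{-2}$ has bounded $L^2$ norm. Lemma 5 and Cauchy–Schwarz give $\eta\le C\Lambda$.

(b) The gradient is now $W/\sqrt n+4\tau G$, with singular values $t_i/\sqrt n+4\tau\varphi(t_i)$. Its Gram matrix dominates $WW^\top/n$, and its off-diagonal Hessian blocks are $4\tau$ times those in (a). The same argument gives $\eta\le C\tau^2\Lambda$.

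If $\|W\|\le3\sqrt n$, all rows of this gradient have norm at most $4$. After row normalization, its singular values are then at least $\tau\varphi(t_i)$. By (5), $\mathbb E\Delta_\tau\le22\varepsilon+e^{-n/2}\le23\varepsilon$. ∎

**Proof of (2).** For the upper bound, apply Theorem 2 with $\varepsilon/88$, using (b) if $\tau\le1/4$ and (a) otherwise. For the lower bound, Theorem 1 gives
$$
1+\eta\ge\frac{\tau^2}{400}\log_2\frac m{d+\varepsilon m+1}.
$$
If $n\le2m$, the argument of this logarithm is at least $n/(4(d+\varepsilon m))$. If $n>2m$, the logarithm in (2) is bounded. Together with $1+\eta\ge1$, this proves the claim. ∎

## C Block-Diagonal Hessians

### C.1 Preliminary lemma

**Lemma 6.** *If $Y\in\mathbb R^{m\times n}$ has i.i.d. rows with $\mathbb E|Y_1|^2\le1$, then $\mathbb E\|Y\|_*\le m\mu_{m,n}$.*

**Proof.** Let $\Sigma=\mathbb EY_1Y_1^\top$, and let $e_\ell(\Sigma)$ be the sum of its principal minors of order $\ell$. Consider $\ell$ rows of $Y$, restricted to a set $T$ of $\ell$ columns. Expanding the determinant and using independence shows that its expected square is $\ell!\det\Sigma_{T,T}$. By Cauchy–Binet, the Gram determinant of $\ell$ rows therefore has expectation $\ell!\,e_\ell(\Sigma)$.

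Maclaurin's inequality gives $e_\ell(\Sigma)\le\binom n\ell n^{-\ell}$. Hence, for $z\ge0$,
$$
\mathbb E\det(I+zYY^\top)\le\sum_{\ell=0}^m\binom m\ell(n)_\ell\Big(\frac zn\Big)^\ell=\prod_{i=1}^m(1+zx_i).
$$
The equality is the coefficient formula for $L_m^{(n-m)}$. By Jensen's inequality,
$$
\mathbb E\log\det(I+t^{-2}YY^\top)\le\sum_i\log(1+x_i/t^2).
$$
Integrate over $t>0$, using $\int_0^\infty\log(1+x/t^2)\,dt=\pi\sqrt x$. ∎

### C.2 Proof of Theorem 3

Put $Y_a=\mathbb E[\widehat G_a\mid\theta_a]$. By equivariance these rows are i.i.d., and they have norm at most one. Applying (4) and Lemma 3 to $\widehat G$,
$$
\mathbb E|\widehat G_a-Y_a|^2=\sum_{j\ge1}v_j\le\eta .
$$
Lemma 6 now yields
$$
\mathbb E\|\widehat G\|_*\le\mathbb E\|Y\|_*+\sqrt m\,\mathbb E\|\widehat G-Y\|_F\le m(\mu_{m,n}+\sqrt\eta).
$$
Since $\sum_is_i^2=m$, we have $\Delta=2-2\|\widehat G\|_*/m$. This proves the inequality.

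As $m/n\to y$, the empirical law of the $x_i$ converges to the Marchenko–Pastur law (see Kornyik and Michaletzky, 2016). Their mean is one, so $\sqrt x$ is uniformly integrable and $\mu_{m,n}\to\mu(y)$.

For $\mathcal L=\frac12\|W\|_F^2$ we have $\eta=0$ and $\mathbb E\|\widehat G-W/\sqrt n\|_F^2=o(m)$. The Marchenko–Pastur theorem gives $\mathbb E\|\widehat G\|_*/m\to\mu(y)$, so the limit is attained. ∎

## D The Canonical Models

### D.1 Preliminary lemma

**Lemma 7.** *Let $\xi$ be a Gaussian vector with any mean and with covariance at least $\Gamma\succeq0$. If $\operatorname{tr}\Gamma>4\|\Gamma\|$, then $\mathbb E|\xi|^{-4}\le(\operatorname{tr}\Gamma-4\|\Gamma\|)^{-2}$.*

**Proof.** Put $\gamma=\|\Gamma\|$. The Gaussian integral and the concavity of the logarithm give
$$
\mathbb Ee^{-t|\xi|^2}\le\det(I+2t\Gamma)^{-1/2}\le(1+2t\gamma)^{-\operatorname{tr}\Gamma/(2\gamma)}.
$$
Multiply by $t$ and integrate over $t>0$. The result is $\mathbb E|\xi|^{-4}\le[(\operatorname{tr}\Gamma-2\gamma)(\operatorname{tr}\Gamma-4\gamma)]^{-1}$. ∎

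### D.2 Proofs

In (a) and (b), the formulas below show that $g_a$ is locally Lipschitz in the other neurons. The negative moment bounds show that it is almost surely nonzero. Thus Assumption 2 holds.

**Proof of Theorem 4(a).** Put $P=A^\top A$. Then
$$
g_a=\sum_b(u_a^\top Pu_b)\,\Sigma w_b-BY^\top Au_a .
$$
Condition on $\theta_a$. For $b\ne a$, the variables $z_b=u_a^\top Pu_b/|Pu_a|$ are independent standard Gaussians. Differentiating in $w_b$ and $u_b$ gives
$$
\frac{\sum_{b\ne a}\|H_{ab}\|_F^2}{|Pu_a|^2}=|z|^2\|\Sigma\|_F^2+\sum_{b\ne a}|\Sigma w_b|^2 .
$$
This has $L^2$ norm at most $2m\|\Sigma\|_F^2$, because $\|\chi^2_{m-1}\|_{L^2}\le m$.

Given $z$, the vector $\xi=g_a/|Pu_a|$ is Gaussian with covariance $|z|^2\Sigma^2$. By Lemma 7 and the hypothesis on $\Sigma$,
$$
\mathbb E|\xi|^{-4}\le4\|\Sigma\|_F^{-4}\,\mathbb E|z|^{-4}\le4\|\Sigma\|_F^{-4}(m-5)^{-2}.
$$
Cauchy–Schwarz gives $\eta\le4m/(m-5)\le8$. ∎

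**Proof of Theorem 4(b).** Put $F(v,w)=\mathbb E_x[\sigma'(v^\top x)\sigma(w^\top x)x]$. We use two identities from Appendix D of Deng et al. (2026b). First,
$$
g_a=\sum_b\langle u_a,u_b\rangle F(w_a,w_b)-\tfrac12\Phi^\top u_a .
$$
Second, the component of $F(w_a,w_b)$ orthogonal to $w_a$ is $c_bv_b$. Here $v_b$ is the corresponding component of $w_b$, and $c_b=(\pi-\angle(w_a,w_b))/(2\pi)$.

Condition on $\theta_a$, and let $z_b=\langle u_a,u_b\rangle/|u_a|$ for $b\ne a$. We have
$$
0\preceq\partial_wF=\mathbb E_x[\sigma'(v^\top x)\sigma'(w^\top x)xx^\top]\preceq\tfrac12I,\qquad F=(\partial_wF)w .
$$
Hence $\|H_{ab}\|_F^2\le|u_a|^2(nz_b^2+|w_b|^2)/4$, and $\sum_{b\ne a}\|H_{ab}\|_F^2/|u_a|^2$ has $L^2$ norm at most $mn$.

Let $\xi$ be the component of $g_a/|u_a|$ orthogonal to $w_a$. By Cauchy–Schwarz, it suffices to prove $\mathbb E|\xi|^{-4}\le C(mn)^{-2}$. Given $W$, the vector $\xi$ is Gaussian with covariance $\sum_{b\ne a}c_b^2v_bv_b^\top$.

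Let $T=\{b\ne a:\langle w_a,w_b\rangle\ge0\}$. This set is independent of the $v_b$, and $c_b\ge1/4$ on it. Binomial, chi-square and operator-norm tail bounds show that, outside an event of probability $Ce^{-cm}$,
$$
\sum_{b\in T}|v_b|^2\ge mn/8,\qquad\Big\|\sum_{b\in T}v_bv_b^\top\Big\|\le9n .
$$
When these hold, $\Gamma=\frac1{16}\sum_{b\in T}v_bv_b^\top$ satisfies $\operatorname{tr}\Gamma-4\|\Gamma\|\ge mn/256$, since $m\ge576$. Lemma 7 then gives the required bound.

For the exceptional event, fix five indices $b\ne a$. Let $\gamma$ be the smallest of their $c_b^2$, multiplied by the least eigenvalue of the Gram matrix of their $v_b$. The covariance of $\xi$ dominates $\gamma$ times a projection of rank five, so Lemma 7 gives $\mathbb E[|\xi|^{-4}\mid W]\le\gamma^{-2}$.

Now $c_b\ge|v_b|/(2\pi|w_b|)$, and the trace of the inverse Gram matrix is a sum of five variables with law $1/\chi^2_{n-5}$. Hölder's inequality gives $\mathbb E\gamma^{-4}\le Cn^{-4}$. By Cauchy–Schwarz, the exceptional event contributes at most $Cn^{-2}e^{-cm/2}\le C(mn)^{-2}$. ∎

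**Proof of Theorem 4(c).** We may assume $\mathbb E|g_a|^4<\infty$, since otherwise the left side is infinite. Write
$$
g_a=f(\theta_a)+\sum_{b\ne a}h(\theta_a,\theta_b),
$$
absorbing means into $f$ so that $h$ is centered in its second argument. Both functions have finite fourth moments, by conditional Jensen.

Keeping $f$ and $h$ fixed, use this formula with $M\ge m$ neurons to define $G_M\in\mathbb R^{M\times n}$. With an independent neuron $\theta'$, put
$$
S_{ab}=\mathbb E_{\theta'}\langle h(\theta_a,\theta'),h(\theta_b,\theta')\rangle,\qquad\Gamma_M=G_MG_M^\top-\rho I-(M-m)S .
$$
The matrix $S$ is positive semidefinite, and $\Gamma_m=GG^\top-\rho I$.

Abbreviate $h_{ab}=h(\theta_a,\theta_b)$ for $a\ne b$, and set $h_{aa}=0$. With $p=f(\theta_a)+h_{ab}$ and $q=f(\theta_b)+h_{ba}$,
$$
\begin{aligned}
(\Gamma_M)_{ab}={}&\big[\langle p,q\rangle+(m-|\{a,b\}|)S_{ab}-\rho\mathbf 1_{a=b}\big]\\
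&+\sum_i\big[\langle p,h_{bi}\rangle+\langle h_{ai},q\rangle+\langle h_{ai},h_{bi}\rangle-S_{ab}\big]
+\sum_{i<j}\big[\langle h_{ai},h_{bj}\rangle+\langle h_{aj},h_{bi}\rangle\big],
\end{aligned}
$$
where $i,j$ range over $[M]\setminus\{a,b\}$. The brackets are orthogonal in $L^2$, and their laws do not depend on $M$. Counting them gives
$$
\mathbb E\|\Gamma_M\|_F^2=\sum_{j=1}^4\alpha_j(M)_j\le\frac{(M)_4}{(m)_4}\,\mathbb E\|\Gamma_m\|_F^2,
$$
with coefficients $\alpha_j\ge0$ independent of $M$.

Finally, $\ker G_M^\top$ has dimension at least $M-n$, and every unit vector $v$ in it has $v^\top\Gamma_Mv\le-\rho$. Thus $\|\Gamma_M\|_F^2\ge\rho^2(M-n)$, which proves the claim. ∎
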